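# The Price of Not Knowing the Expected Degrees in Sublinear Graph Partitioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coja-Oghlan and Lanka proved that most of a partition planted in a random graph with given expected degrees can be recovered in polynomial time without knowing these degrees. We show that sublinear algorithms cannot do without them free of charge, and we determine the price. We consider planted bisections whose two sides have the same expected degrees. These have a large constant average and range from a constant fraction of the average to order $\sqrt n$. Suppose that $n^\alpha$ degree, neighbor and adjacency queries suffice to classify a vertex when every expected degree is known. Then $n^{\beta(\alpha)}$ queries suffice without this knowledge, where
$$\beta(\alpha)=\min\left\{\tfrac12,\ 2\alpha,\ \max\left\{\tfrac{1+\alpha}3,\ \alpha+\tfrac16\right\}\right\},$$
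and for every $\alpha$ some degree sequence requires that many. For power laws with exponent $2+\delta\in(2,3)$, truncated at order $\sqrt n$, knowing the expected degrees lowers the optimal exponent from $\delta/2$ to $\max\{\delta/(2+2\delta),\ \delta^2/(1+\delta+\delta^2)\}$. All exponents are determined up to an error that vanishes as the average degree grows.

## 1 Introduction

Spectral methods for graphs with skewed degrees usually rescale the adjacency matrix, because otherwise the leading eigenvectors merely point at the largest degrees. On a random graph it is convenient to rescale by the *expected* degrees. Coja-Oghlan, Goerdt and Lanka [7] recovered a planted partition in this way, with the expected degrees as part of the input. Coja-Oghlan and Lanka [8] then showed that the graph alone is enough, even if the average degree is bounded.

On a very large network, one would like to classify a given vertex after inspecting only a small part of the graph. It is therefore natural to ask how far the result of [8] extends: do the expected degrees remain dispensable when the algorithm is charged for what it reads?

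The present paper shows that they do not. We work with instances in which the expected degrees are independent of the planted partition, so that by themselves they say nothing about it. Nevertheless, they save a polynomial factor in the number of queries, and they do so for every truncated power law with exponent between 2 and 3. For sparse planted bisections with equal expected degrees on both sides, we find the largest possible saving at every budget. The trade-off consists of four linear pieces and is neither convex nor concave.

The saving arises as follows. An algorithm that knows where the heavy vertices are can test a vertex for adjacency to them, instead of searching its list of neighbors. Repeating this, it climbs to a dense core in which the partition is easy to read off. Our lower bounds show that, in the extremal cases and for power laws, the first step of this climb determines the complexity.

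Section 2 gives the model and the results, Section 3 compares them with earlier work, and Section 4 contains the proofs.

## 2 The model and the main results

Fix constants $0<\theta<1$, $0<\varepsilon\le1/2$ and $\overline w\ge1/\varepsilon$. Let $n$ be even, $V=\{1,\dots,n\}$ and $S=\overline wn$. The vertices $2i-1$ and $2i$ are *twins*. A sequence $w=(w_u)_{u\in V}$ of weights is *admissible* if twins have equal weights, $\sum_uw_u=S$, and
$$\varepsilon\overline w\le w_u\le\sqrt S/2\qquad\text{for all }u.$$
In each pair of twins, an independent fair coin gives one vertex the sign $\sigma_u=1$ and the other the sign $-1$. Distinct vertices $u,v$ are then joined independently with probability
$$p_{uv}=(1+\theta\sigma_u\sigma_v)\,w_uw_v/S. \tag{1}$$

This is the planted bisection case of the model in [8]. Up to a constant factor, the upper bound on the weights says that (1) is at most 1 for all $u,v$. The expected degree of $u$ is $w_u-(1+\theta)w_u^2/S$. Hence knowing the expected degrees is the same as knowing the weights.

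The vertices are renamed by a uniformly random permutation, and each list of neighbors is put in uniformly random order. A *query* asks for the degree $d_u$ of a vertex, for its $i$th neighbor, or whether two vertices are adjacent. A *local algorithm* receives a vertex $s$, makes queries and outputs a sign $\hat\sigma_s$. The runs for different $s$ share their random bits and nothing else, and queries are counted per run. The *overlap* is $|\sum_s\sigma_s\hat\sigma_s|/n$.

An *informed* algorithm is told the weight of every vertex, and a *blind* one is not. Both may depend on $n$ and on the fixed constants. We write "w.h.p." for "with probability $1-o(1)$ as $n\to\infty$". Put
$$\beta(\alpha)=\begin{cases}2\alpha&\text{if }0\le\alpha\le1/5,\\ (1+\alpha)/3&\text{if }1/5\le\alpha\le1/4,\\ \alpha+1/6&\text{if }1/4\le\alpha\le1/3,\\ 1/2&\text{if }\alpha\ge1/3.\end{cases}$$

**Theorem 1.** *Let $\alpha,\eta>0$, let $\overline w$ be a sufficiently large constant in terms of $\theta,\varepsilon,\alpha,\eta$, and let $n$ be large.*

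1. *There is one blind algorithm with the following property for all admissible $w$. If some informed algorithm with at most $n^\alpha$ queries has expected overlap at least $\eta$, then w.h.p. the blind algorithm attains overlap $1-\eta$ with at most $n^{\beta(\alpha)+\eta}$ queries.*
2. *There is an admissible $w$ for which an informed algorithm w.h.p. attains overlap $1-\eta$ with at most $n^{\alpha+\eta}$ queries, whereas every blind algorithm with at most $n^{\beta(\alpha)-\eta}$ queries has expected overlap $o(1)$.*

Thus the loss is at most quadratic. As a ratio it is largest at $n^{1/5}$ against $n^{2/5}$ queries.

A gap also occurs for natural weights. For $0<\delta<1$, the *power law with exponent $2+\delta$* is
$$w_{2i-1}=w_{2i}=\min\{c\,(n/i)^{1/(1+\delta)},\ \sqrt S/2\},$$
where $c$ is chosen to make the average $\overline w$. It is admissible with $\varepsilon=\delta/(1+\delta)$.

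**Theorem 2.** *Let $0<\delta<1$ and $\eta>0$, and let $\overline w$ be a sufficiently large constant in terms of $\theta,\delta,\eta$. Consider the power law with exponent $2+\delta$, and put*
$$\alpha_\delta=\max\left\{\frac{\delta}{2+2\delta},\ \frac{\delta^2}{1+\delta+\delta^2}\right\}.$$
*Some informed algorithm w.h.p. attains overlap $1-\eta$ with at most $n^{\alpha_\delta+\eta}$ queries, and every informed algorithm with at most $n^{\alpha_\delta-\eta}$ queries has expected overlap $o(1)$. For blind algorithms the same holds with $\delta/2$ in place of $\alpha_\delta$.*

For instance, at exponent $2.5$ the two complexities are about $n^{1/6}$ and $n^{1/4}$. As the exponent approaches 3, they approach $n^{1/3}$ and $n^{1/2}$. The two branches of $\alpha_\delta$ meet at exponent $(3+\sqrt5)/2$.

All our lower bounds for blind algorithms hold even if the multiset of weights is known. What is valuable is knowing which vertex has which weight.

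## 3 Related work

The guarantees of [8] have been sharpened for algorithms that read the whole graph. Gao, Ma, Zhang and Zhou [10] obtained minimax error rates under additional assumptions. Gulikers, Lelarge and Massoulié [14] reached the detection threshold for bounded weights. Neither algorithm needs to be given the weights.

Goldreich and Ron [13] showed that testing expansion takes $\Omega(\sqrt n)$ queries. Sublinear algorithms for cluster structure count collisions of random walks and use somewhat more than $\sqrt n$ queries; see Czumaj, Peng and Sohler [9], Chiplunkar et al. [5] and Gluch et al. [12]. Kaufman, Krivelevich and Ron [17] introduced the query model used here and combined walks with adjacency queries. Our blind algorithm adapts these two ideas, and it serves as the yardstick for informed algorithms.

The closest work on skewed degrees concerns finding paths. Alon et al. [2] proved lower bounds for homogeneous random graphs, and Cerf et al. [4] showed that bidirectional search beats $\sqrt n$ on power laws. Basu et al. [3] separated path finding with and without preprocessing on Chung–Lu graphs. Their preprocessing explores the actual graph, whereas our side information is fixed before the partition and the edges are drawn. Paths through layers of increasing weight are familiar from the study of distances [6]. We know of no earlier bounds on the value of the expected degrees for the query complexity of partitioning.

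Degree queries make the unexplored edges dependent. Lower bounds often avoid this difficulty by using regular graphs (e.g., [11]), which is not an option here. We compare probabilities of transcripts, as in Patarin's H-coefficient technique [18]. Fact 3 below is a variant of an inequality of Gurvits [15]. The algorithms rely on the spectral estimate of [8] and on a leave-one-out argument in the spirit of Abbe et al. [1].

## 4 The bounds and their proofs

### 4.1 Notation and preliminaries

Let $\pi_u=w_u/S$ and $x_u=w_u/\sqrt S$, so that $p_{uv}\le2x_ux_v\le1/2$. Defining $p_{uu}$ by (1) as well, we have $\sum_vp_{uv}=w_u$. We write $w(U)$ and $\pi(U)$ for sums over a set $U$, and $A$ for the adjacency matrix. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\tilde O,\tilde\Omega$ hide powers of $\ln n$.

Put $h(a)=\pi(\{u:w_u\ge a\})$ and $I_a=\{u:a\le w_u<2a\}$. The letters $a,b$ without an index range over the $O(\ln n)$ powers of two for which $h$ is positive. Clearly
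$$a\,h(a)\le S\|\pi\|^2,\qquad \|\pi\|^2\ge1/n,\qquad w_u\|\pi\|^2\le1. \tag{2}$$
By Bennett's inequality, with probability $1-n^{-\omega(1)}$ every vertex satisfies
$$|d_u-w_u|\le\sqrt{w_u}\,\ln n. \tag{3}$$
Finally, let $\mathrm{Po}_\lambda(j)=e^{-\lambda}\lambda^j/j!$. The sequence $\mathrm{Po}_j(j)$ is decreasing.

**Fact 3.** *Let $X$ be a sum of independent 0–1 variables with means $p_i\le1/2$, and let $\lambda=\mathbf E X>0$. If $j\ge0$ is an integer with $jp_i\le\lambda$ for all $i$, then*
$$\Pr[X=j]\ge\mathrm{Po}_\lambda(j)\exp\Big(-2(j/\lambda-1)^2\sum_ip_i^2\Big).$$

*Proof.* By Hoeffding [16, Theorem 5], a sum of $N$ independent 0–1 variables with integer mean $j$ equals $j$ with at least the probability that $\mathrm{Bin}(N,j/N)$ does. Padding with zeros, we see that this probability is at least $\mathrm{Po}_j(j)$. Applying this to the exponential tilt of $X$ with mean $j$ gives
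$$\Pr[X=j]\ge\mathrm{Po}_j(j)\inf_{t>0}t^{-j}\,\mathbf Et^X.$$
(For the two extreme values of $j$ this is immediate.) Let $p_i'=jp_i/\lambda$. By Jensen's inequality the infimum is at least $\exp(-\sum_i\mathrm{KL}(p_i'\|p_i))$. Now use $\mathrm{KL}(p'\|p)\le p'\ln(p'/p)-p'+p+2(p'-p)^2$. □

### 4.2 Three propositions

The theorems follow from bounds in terms of the quantities
$$Q=\min\left\{\frac1{\|\pi\|},\ \min_{a,b}\max\left\{\frac1{h(a)},\frac1{h(b)},\frac S{ab},\sqrt{\frac S{ab\,h(a)h(b)}}\right\}\right\}, \tag{4}$$
$$R=\min\left\{\frac1{\|\pi\|^{2/3}},\ \frac1{\sqrt S\|\pi\|^2},\ \min_{a,b}\max\left\{\frac1{h(a)},\frac S{ab},\frac1{a\,h(a)h(b)}\right\}\right\}. \tag{5}$$

Roughly speaking, reading a list produces a vertex with distribution $\pi$. So $Q$ is the cost of linking two searches, either through a common vertex or through an edge between vertices of weights $a$ and $b$. The last term of $R$ is the cost of reaching weight $a$ from one side only and then finding an edge to *any* vertex of weight $b$.

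**Proposition 4.** *Fix $\zeta>0$. Uniformly over admissible $w$, the expected overlap is $o(1)$ for informed algorithms with at most $n^{-\zeta}R$ queries and for blind algorithms with at most $n^{-\zeta}Q$ queries.*

In the next two statements $\eta>0$ is fixed, and $\overline w$ is large in terms of the other constants.

**Proposition 5.** *Fix $k\ge2$ and $c_0>0$, and let $w$ be admissible. Suppose that $a_1\ge n^{c_0}$, $a_{i+1}>2a_i$ and $a_k\ge\sqrt S/4$. Put $L_i=\{u:a_i\le w_u\le2a_i\}$ and $h_i=\pi(L_i)$. Assume that $Sh_1h_2$, $|L_k|$ and all $a_ih_{i+1}$ with $2\le i<k$ are at least $\ln^3n$. Then an informed algorithm w.h.p. attains overlap $1-\eta$ with at most*
$$n^\eta\max\left\{\frac1{h_1},\ \frac S{a_1a_2},\ \frac1{a_1h_1h_2}\right\}\ \text{queries.}$$

**Proposition 6.** *There is a blind algorithm that, for every admissible $w$, w.h.p. attains overlap $1-\eta$ with at most $n^\eta Q$ queries.*

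We first derive the theorems and then prove the propositions in Sections 4.5–4.8.

### 4.3 Proof of Theorem 1

*Part 1.* The function $\beta$ is nondecreasing and Lipschitz. By Propositions 4 and 6, it therefore suffices to show that $R=S^\alpha$ and $Q=S^\psi$ imply $\psi\le\beta(\alpha)+o(1)$. Since $\psi\le1/2$ by (2), we may assume that $\alpha\le1/3$.

Write $a=S^{1/2-\xi_a}$ and $h(a)=S^{-\phi_a}$, so that $\xi_a,\phi_a\ge0$. By (2) and (4), all $a,b$ satisfy
$$2\psi\le1/2+\xi_a+\phi_a, \tag{6}$$
$$\psi\le\max\{\phi_a,\ \phi_b,\ \xi_a+\xi_b,\ (\xi_a+\xi_b+\phi_a+\phi_b)/2\}. \tag{7}$$

If the first term of (5) is the smallest, then $\psi\le3\alpha/2\le\min\{2\alpha,\alpha+1/6\}$.

If the second is the smallest, then $\psi\le1/4+\alpha/2\le(1+\alpha)/3$. Moreover $\sum_v\pi_vx_v=S^{-\alpha}$, so some $a$ has $\xi_a+\phi_a\le\alpha+o(1)$. Then (7) with $b=a$ gives $\psi\le2\alpha+o(1)$.

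Otherwise there are $a,b$ with
$$\phi_a\le\alpha,\qquad \xi_a+\xi_b\le\alpha,\qquad \xi_a+\phi_a+\phi_b\le\alpha+1/2. \tag{8}$$
Applying (7) to $(a,a)$ gives $\psi\le2\alpha$. Suppose that $\psi>\max\{(1+\alpha)/3,\alpha+1/6\}$. By (6) and (8), $\phi_b\le\alpha+1-2\psi<\psi$. Thus the first three terms in (7) are below $\psi$, and the fourth must be at least $\psi$. Together with (8) this yields $\xi_b\ge2\psi-\alpha-1/2$, and hence
$$\xi_a\le2\alpha+1/2-2\psi<1/6.$$
Now (7) for $(a,a)$ gives $\psi<\max\{1/3,\alpha+1/6\}$, a contradiction.

*Part 2.* By continuity we may assume that $\alpha<1/3$. Put $\beta=\beta(\alpha)<1/2$. We use layers $L_1,\dots,L_k$. Layer $L_i$ consists of pairs of twins of weight $a_i=S^{1/2-\xi_i}/2$ and has $h_i\sim S^{-\phi_i}\ln^4n$. All other vertices share one weight, which is $(1+o(1))\overline w$. Then
$$\|\pi\|^2=\tilde O\Big(S^{-1}+\sum_iS^{-1/2-\xi_i-\phi_i}\Big). \tag{9}$$

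For $\alpha\le1/4$ take two layers, with
$$\xi_1=\alpha,\quad \phi_1=\min\{\alpha,1/2-\beta\},\qquad \xi_2=0,\quad\phi_2=\beta.$$
Proposition 5 applies, and its exponent is $\max\{\phi_1,\alpha,\alpha+\phi_1+\beta-1/2\}=\alpha$. Since $\beta\le2\alpha$ and $3\beta\le1+\alpha$, both layers have $\xi_i+\phi_i\ge2\beta-1/2$. Hence $1/\|\pi\|=\tilde\Omega(S^\beta)$. If $a>a_1$, then $1/h(a)=\tilde\Omega(S^\beta)$, and likewise for $b$. If $a,b\le a_1$, then $S/(ab)\ge S^{2\alpha}$. Thus $Q=\tilde\Omega(S^\beta)$.

For $1/4<\alpha<1/3$ take
$$\xi_i=\max\{0,\ 1/6-(i-1)(1/2-\beta)\},\qquad\phi_i=\beta-\xi_i,$$
and let $k$ be the first index with $\xi_k=0$. Then $a_ih_{i+1}\ge\ln^3n$ for all $i<k$, and $\phi_1=\xi_1+\xi_2=\alpha$. So Proposition 5 again gives the exponent $\alpha$. By (9), $\sqrt S\|\pi\|^2=\tilde O(S^{-\beta})$. Hence $1/\|\pi\|=\tilde\Omega(S^\beta)$, and by (2) the square root in (4) is always $\tilde\Omega(S^\beta)$. Thus $Q=\tilde\Omega(S^\beta)$.

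In both cases Proposition 4 completes the proof. □

### 4.4 Proof of Theorem 2

For the power law, $h(a)=\Theta(a^{-\delta})$ and $\|\pi\|^2=\Theta(S^{-(1+\delta)/2})$. By (2), the square root in (4) is $\Omega(S^{\delta/2})$, and so is $1/\|\pi\|$. Taking $a=b=\Theta(\sqrt S)$ shows that $Q=\Theta(S^{\delta/2})$. Propositions 4 and 6 now give the claim for blind algorithms.

The first two terms of $R$ have exponents $(1+\delta)/6$ and $\delta/2$. Both are at least $\alpha_\delta$, because $(1+\delta)^2\ge3\delta$, $1+\delta+\delta^2\ge3\delta$ and $1+\delta\ge2\delta$. For the last term, write $a=S^y$ and $b=S^z$. Its exponent is
$$\alpha=\max\{\delta y,\ 1-y-z,\ \delta y+\delta z-y\}.$$
Thus $y\le\alpha/\delta$ and $y+z\ge1-\alpha$. Since $z\le1/2$, we get $\alpha\ge\delta/(2+2\delta)$. The third entry gives $\alpha\ge\delta(1-\alpha)-\alpha/\delta$, that is, $\alpha\ge\delta^2/(1+\delta+\delta^2)$. Hence $R=\Omega(S^{\alpha_\delta})$, and Proposition 4 gives the lower bound.

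For the upper bound let $y_1=\alpha_\delta/\delta$ and $y_2=1-y_1-\alpha_\delta$. By the definition of $\alpha_\delta$ we have $y_2\le1/2$ and $\delta y_2\le y_1$, with equality in at least one of the two. Either way $y_1<y_2$. Continue with $y_{i+1}=\min\{1/2,y_i/\sqrt\delta\}$ until $y_k=1/2$, and put $a_i=S^{y_i}/4$. Then $h_i=\Theta(S^{-\delta y_i})$, so Proposition 5 applies. Its exponent is $\max\{\delta y_1,1-y_1-y_2,\delta y_1+\delta y_2-y_1\}=\alpha_\delta$. □

### 4.5 Proof of Proposition 4: An ideal oracle

Let $s,t$ be independent uniform vertices. The expected squared overlap is $\mathbf E[\sigma_s\sigma_t\hat\sigma_s\hat\sigma_t]$, and we show that this is $o(1)$. We may assume that $s,t$ are neither equal nor twins, and that at least one query is allowed.

We simulate the two runs by an *exploration*. It maintains a set $O$ of *seen* vertices, whose original names and degrees it knows, and it has three kinds of steps.

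- *Jump* to an unseen vertex.
- *Read* the next entry in the list of a seen vertex.
- *Test* whether two seen vertices are adjacent.

A pair is *known* once it has been tested or revealed by a read. Known pairs are never tested. The exploration begins by jumping to $s$ and $t$.

Since the lists are randomly ordered, each query costs at most three steps. So the number of steps is at most $q$, where $q=O(n^{-\zeta}R)$ in the informed case and $q=O(n^{-\zeta}Q)$ in the blind case. In the informed case we allow arbitrary jumps. In the blind case we generate the renaming as it is needed, so that every jump goes to a uniformly random unseen vertex.

The *family* $\mathcal F\subseteq O$ consists of $s$, the vertices first seen by reading the list of a family member, and the vertices jumped to whose twin is already a member. A test involving a member is *muted*. For $u\in O$, let $k_u$ be the number of entries read and $t_u$ the number of known edges at $u$. Put $m_u=d_u-t_u$ and $\rho_u=m_u/w_u$.

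Given $\sigma$, the *ideal oracle* answers as follows.

- On a jump to $v$, it chooses $d_v$ according to $\mathrm{Po}_{w_v}$.
- On a read at $u$, it returns each known but unread neighbor with probability $1/(d_u-k_u)$. With the remaining probability $m_u/(d_u-k_u)$ it *draws* $v\in V$ with distribution $p_{uv}/w_u$. If $v$ or its twin has been seen, it aborts. Otherwise it returns $v$ and chooses $d_v-1$ according to $\mathrm{Po}_{w_v}$.
- It answers muted tests with "no". It answers any other test with "yes" with probability $p_{uv}\rho_u\rho_v/z_{uv}$, where $z_{uv}=1-p_{uv}+p_{uv}\rho_u\rho_v$ and the current values of $\rho$ are used.

Let $\mathcal P$ be the set of pairs arising from muted tests or from draws. Call an ideal transcript *good* if it does not abort, all seen vertices satisfy (3), and
$$\mathcal E:=q\,\pi(O)+(w(O)+q^2)\|\pi\|^2+\sum_{uv\in\mathcal P}x_ux_v\le n^{-\zeta/2}.$$

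**Lemma 7.** *Fix $\sigma$, $s$, $t$ and the coins of the exploration. The true probability of a good transcript is at least $1-o(1)$ times its ideal probability.*

*Proof.* Let $W_u$ count the edges at $u$ among the pairs that are unknown at the end. The true probability of the transcript is
$$\prod_{uv\text{ known}}p_{uv}^{A_{uv}}(1-p_{uv})^{1-A_{uv}}\cdot\Pr[\forall u\in O:W_u=m_u]\cdot\prod_{u\in O}\frac{(d_u-k_u)!}{d_u!}.$$
The ideal probability telescopes, because $\mathrm{Po}_w(m)\,m/w=\mathrm{Po}_w(m-1)$. The ratio of the two is
$$\prod_{\text{muted tests}}(1-p_{uv})\cdot\prod_{\text{other tests}}z_{uv}\cdot\frac{\Pr[\forall u\in O:W_u=m_u]}{\prod_{u\in O}\mathrm{Po}_{w_u}(m_u)}. \tag{10}$$
The first product is $1-o(1)$.

Let $B=\{u\in O:w_u\ge\ln^4n,\ t_u\le w_u/10\}$. Since $\sum_ut_u\le2q$, we have $w(O\setminus B)=\tilde O(q)$. Call a pair in $O$ *exceptional* if it is not contained in $B$. The sum of $p_{uv}$ over exceptional pairs is $\tilde O(q\pi(O))=o(1)$. As $z_{uv}\ge1-p_{uv}$, exceptional tests contribute a factor of at least $1-o(1)$ to (10). At the cost of another such factor, we require all unknown exceptional pairs to be non-edges.

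Now $W_u=X_u+Y_u$, where $X_u$ counts edges to $V\setminus O$ and $Y_u$ counts edges among unknown pairs inside $B$. The $X_u$ are independent of each other and of $Y$. Their means are $\lambda_u=w_u-c_u$, where $c_u=\sum_{v\in O}p_{uv}\le2\pi(O)w_u$. By (3), Fact 3 applies to every $0\le j\le d_u$ and gives
$$\Pr[X_u=j]\ge\mathrm{Po}_{\lambda_u}(j)\exp\big(-10\|\pi\|^2(j-\lambda_u)^2\big). \tag{11}$$

For $u\notin B$ we have $Y_u=0$ and $\mathrm{Po}_{\lambda_u}(m_u)\ge\mathrm{Po}_{w_u}(m_u)e^{-3\pi(O)m_u}$. The sum of $m_u+\lambda_u$ over these vertices is $\tilde O(q)$. Together they therefore cost a factor of $\exp(-\tilde O(\mathcal E))$.

For $u\in B$ put $\Delta_u=m_u-w_u$ and $Z_u=Y_u-c_u$. At the end of the exploration, and also at every earlier time,
$$|\Delta_u|\le w_u/5,\qquad \Delta_u^2\le2w_u\ln^2n+2t_u^2\le w_u(2\ln^2n+t_u). \tag{12}$$
The event $\mathcal G$ that $Y_u\le w_u/5$ for all $u\in B$ has probability $1-n^{-\omega(1)}$. Write
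$$\ln\mathrm{Po}_\lambda(j)=\ln\mathrm{Po}_j(j)-H(\lambda,j-\lambda),\qquad H(\lambda,\Delta)=(\lambda+\Delta)\ln(1+\Delta/\lambda)-\Delta.$$
In the relevant range, $\partial_\Delta H=\ln(1+\Delta/\lambda)$, $\partial_\Delta^2H=O(1/\lambda)$ and $\partial_\lambda H=O(\Delta^2/\lambda^2)$. We apply (11) with $j=m_u-Y_u=\lambda_u+\Delta_u-Z_u$. By Taylor's formula, the monotonicity of $\mathrm{Po}_j(j)$ and (2), on $\mathcal G$ we have
$$\ln\frac{\Pr[X_u=m_u-Y_u\mid Y]}{\mathrm{Po}_{w_u}(m_u)}\ge Z_u\ln\Big(1+\frac{\Delta_u}{\lambda_u}\Big)-O\Big(\frac{\pi(O)\Delta_u^2+Z_u^2}{w_u}+\|\pi\|^2\Delta_u^2\Big). \tag{13}$$

We sum (13) over $B$ and use Jensen's inequality conditionally on $\mathcal G$. The right side is polynomially bounded, so removing the conditioning changes its mean by $o(1)$.

Let $c'_u\le c_u$ be the sum of $p_{uv}$ over those $v\in O$ for which $v=u$, or $uv$ is known or exceptional. Then $\mathbf EZ_u=-c_u'$, $\mathbf EZ_u^2\le c_u+c_uc_u'$ and $\sum_uc'_u=O(q)$. With (12), this shows that the error terms in (13) have total mean $\tilde O(\mathcal E)$. The main terms have total mean at least
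$$-\sum_{u\in B}c'_u\Delta_u/\lambda_u=-\sum_{u\in B}c'_u(\rho_u-1)+O(q\pi(O)). \tag{14}$$

In the last sum, exceptional pairs and pairs in $\mathcal P$ contribute $o(1)$. By Cauchy–Schwarz, the terms with $v=u$ contribute at most $2\ln n\sum_{u\in O}\pi_u\sqrt{w_u}\le2\ln n\,\|\pi\|\sqrt{w(O)}=o(1)$.

There remain the unmuted tests $uv$ inside $B$. Let $\rho'_u\ge\rho_u$ and $\rho'_v\ge\rho_v$ be the values at the time of the test. The test contributes at least $-p_{uv}(\rho_u'+\rho_v'-2)$ to (14), whereas
$$\ln z_{uv}\ge p_{uv}(\rho'_u+\rho'_v-2)-O\big(p_{uv}(\rho'_u-1)^2+p_{uv}(\rho'_v-1)^2\big).$$
The linear terms cancel. By (12), $p_{uv}(\rho'_u-1)^2\le2\pi_v(2\ln^2n+t_u)$, and these bounds sum to $\tilde O(q\pi(O))$. Hence (10) is at least $1-o(1)$. □

**Lemma 8.** *The ideal transcript is good w.h.p.*

*Proof.* The Poisson degrees satisfy (3) w.h.p. Each draw has conditional distribution at most $2\pi$, so it aborts with probability at most $4\pi(O)$. By Markov's inequality, it therefore suffices to show two things: $\mathbf E[q\pi(O)]=O(n^{-\zeta})$, and each other term of $\mathcal E$ has mean $\tilde O(n^{-\zeta})$ outside an event of probability $o(1)$.

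*Informed case.* Since $\pi(O)\le\sqrt q\,\|\pi\|$ and $w(O)\le q\sqrt S$, the first two terms of $\mathcal E$ are always $O(q/R)$. The draws contribute at most $2q\sum_v\pi_vx_v\le2q/R$ to the mean of the third.

Every family member is $s$, a drawn vertex, or the twin of one of these. As $1/n\le\pi_u/\varepsilon$, the number $N_a=|\mathcal F\cap I_a|$ has mean $O(qh(a))$. Also $|I_b|\le Sh(b)/b$. Muted tests between $\mathcal F\cap I_a$ and $I_b$ contribute at most $(4ab/S)\min\{q,N_a|I_b|\}$, which has mean
$$O\big(q\min\{ab/S,\ a\,h(a)h(b)\}\big).$$
By (5) this is $O(q/R)$ unless $h(a)\le1/R$. In that case $N_a=0$ with probability $1-O(q/R)$.

*Blind case.* Now every new vertex has conditional distribution $O(\pi)$. Hence $\mathbf E[q\pi(O)]$ and $q^2\|\pi\|^2$ are $O(q^2/Q^2)$. Let $U$ be the union of the classes $I_a$ with $h(a)>1/Q$. Then $\pi(V\setminus U)\le1/Q$, so $O\subseteq U$ w.h.p. For two of these classes, (4) gives
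$$(ab/S)\min\{1,\ Qh(a)h(b)\}\le1/Q. \tag{15}$$
The set $\mathcal P$ has at most $q$ pairs, and on average $O(q^2h(a)h(b))$ of them lie in $I_a\times I_b$. By (15), the pairs inside $U$ contribute $\tilde O(q/Q)$ on average.

Finally, $w(O)\|\pi\|^2=\sum_{u\in O}\sum_v\pi_vx_ux_v$. The terms with $v\notin U$ sum to at most $q/Q$. Those with $u,v\in U$ have total mean $O(q\sum_{a,b}h(a)h(b)ab/S)$, where the sum is over the classes in $U$. By (15) this is $\tilde O(q/Q)$. □

By Lemmas 7 and 8, the joint laws of $\sigma$ and the transcript under the two oracles have total variation distance $o(1)$.

The ideal probability of a transcript that does not abort depends on $\sigma$ only through products $\sigma_u\sigma_v$ with both vertices in $\mathcal F$ or both in $O\setminus\mathcal F$. No pair of twins is split between these two sets. Reversing the signs of all family members and their twins therefore preserves this probability, and it reverses $\sigma_s\sigma_t$. Hence $\mathbf E[\sigma_s\sigma_t\hat\sigma_s\hat\sigma_t]=o(1)$, which proves Proposition 4. □

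### 4.6 A random walk and its eigenvectors

Both algorithms use a walk derived from the matrix of [8]. We choose $\zeta>0$ small, then $\gamma>0$ small, and then $\overline w$ large. Positive constants $c,C$, and the constants in $O(\gamma)$, depend only on $\theta$ and $\varepsilon$. Put $\ell=n^\zeta$, and call $v$ a *hub* if $w_v\ge\ell^3$. Exponents in $\ell^{O(1)}$ are absolute, so such factors are at most $n^\eta$.

We write $|f|_p=(\frac1n\sum_u|f(u)|^p)^{1/p}$ and $\langle f,f'\rangle=\frac1n\sum_uf(u)f'(u)$. The projection of $f$ onto the span of $\mathbf 1$ and $\sigma$ is $\bar f$. Let
$$\tau=\frac{\varepsilon\overline w}2,\qquad g_u=\frac\tau{\max\{d_u,\tau\}},\qquad K_{uv}=\frac{g_ug_vA_{uv}}\tau,\qquad \bar K=\frac\varepsilon{2n}(\mathbf 1\mathbf 1^t+\theta\sigma\sigma^t),$$
and $\omega_u=w_ug_u/\tau$. The matrix $K$ is symmetric and nonnegative, with row sums at most 1.

We use the following result of Coja-Oghlan and Lanka [8, Theorem 5], stated for our parameters. Let $\overline d$ be the average degree, $d_{\rm m}=\overline d/\ln\overline d$ and $U=\{u:d_u\ge d_{\rm m}\}$. Let $M^*$ have entries $A_{uv}/(d_ud_v)$ on $U\times U$ and 0 elsewhere. Then w.h.p.
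$$\|M^*-S^{-1}(\mathbf 1\mathbf 1^t+\theta\sigma\sigma^t)\|\le C/(\overline w\,d_{\rm m}^{0.49}). \tag{16}$$

**Lemma 9.** *W.h.p. $|\omega-\mathbf 1|_2\le C/\sqrt{\overline w}$ and $\|K-\bar K\|\le\gamma$.*

*Proof.* If $d_u\ge w_u/2$, then $|\omega_u-1|\le2|d_u-w_u|/w_u$. The opposite event has probability at most $e^{-cw_u}$, and always $\omega_u\le w_u/\tau$. So $\mathbf E(\omega_u-1)^2\le C/\overline w$. By (3), w.h.p. all $\omega_u\le\ln^3n$. By the Efron–Stein inequality, $\sum_u\min\{(\omega_u-1)^2,\ln^6n\}$ has variance $\tilde O(n)$. The first claim follows. In particular, at most $Cn/\overline w$ vertices have $d_u<\tau$.

Let $J$ be diagonal with entries $\min\{1,d_u/\tau\}$. Then $\|J\bar KJ-\bar K\|\le C/\sqrt{\overline w}$, and the part of $K$ on $U\times U$ is $\tau JM^*J$. Rows outside $U$ have sums at most $d_{\rm m}/\tau$, and all column sums are at most 1. So the rest of $K$ has norm at most $2\sqrt{d_{\rm m}/\tau}$. Since $\overline d\sim\overline w$ w.h.p., the second claim follows from (16). □

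**Lemma 10.** *Let $K'$ be symmetric and nonnegative, with row sums at most 1 and $\|K'-\bar K\|\le2\gamma$. Then two eigenvalues of $K'$ lie in $[c,1]$, and the others lie in $[-2\gamma,2\gamma]$. Every $f$ with $|f|_2=1$ in the span of the two leading eigenvectors satisfies $|f-\bar f|_2\le C\gamma$, $|f|_4\le C$ and $|f|_\infty\le\ell$.*

*Proof.* The eigenvalue bounds follow from Weyl's inequality. For the rest it suffices to consider an eigenvector, so that $\mu f=\bar Kf+Ef$ with $E=K'-\bar K$ and $\mu\ge c$. This gives the bound on $f-\bar f$. The matrix $E$ has norm at most 2 with respect to $|\cdot|_\infty$. By the Riesz–Thorin theorem, it has norm at most $2\gamma^\zeta\le\mu/2$ with respect to $|\cdot|_p$, where $p=2/\zeta\ge4$. Since $|\bar Kf|_\infty\le1$, we get $|f|_p\le C$ and $|f|_\infty\le Cn^{\zeta/2}$. □

Let $\mathcal S$ be the span of the two leading eigenvectors of $K$.

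**Lemma 11.** *W.h.p. every hub $v$ satisfies $\sum_{u\sim v}g_u=(\varepsilon/2+O(\gamma))w_v$, and $f(v)=\bar f(v)+O(\gamma)$ for all $f\in\mathcal S$ with $|f|_2=1$.*

*Proof.* Let $N$ be the neighborhood of $v$. Define $g',K',\omega'$ from the graph without the edges at $v$, but put $\omega'_v=1$. These objects are independent of $N$. Let $D$ be diagonal, with $D_{uu}=1-g_u/g'_u\in[0,g_u/\tau]$ on $N$ and 0 elsewhere. Let $\kappa$ be column $v$ of $K$, and let $\mathbf 1_v$ be the unit vector at $v$. Then
$$K=K''+\mathbf 1_v\kappa^t+\kappa\mathbf 1_v^t,\qquad K''=(I-D)K'(I-D),\qquad\|\kappa\|\le d_v^{-1/2}.$$
So Lemma 9 and (3) imply that $\|K'-\bar K\|\le2\gamma$ and $|\omega'-\mathbf 1|_2\le\gamma$ for all hubs at once.

Condition on the edges not at $v$, and assume these two inequalities. Let $\varphi$ be $\mathbf 1$ or a leading eigenvector of $K'$ with $|\varphi|_2=1$. We claim that with probability $1-e^{-\Omega(\ell)}$,
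$$\sum_{u\in N}g'_u\varphi(u)^2\le Cw_v,\qquad\sum_{u\in N}g_u'\varphi(u)=w_v\big((\bar K\varphi)(v)+O(\gamma)\big). \tag{17}$$
Indeed, $p_{uv}g'_u=w_v\bar K_{vu}\omega'_u$ for $u\ne v$. So the means satisfy (17), by Cauchy–Schwarz and $|\varphi|_4\le C$. Bernstein's inequality gives the claim, since $|\varphi|_\infty\le\ell$ and $w_v\ge\ell^3$. We take a union bound over $v$. The case $\varphi=\mathbf 1$ gives the first assertion.

For the second, it suffices to treat a leading eigenvector $f$ of $K$, with eigenvalue $\mu$. Let $f'$ be its projection onto the two leading eigenvectors of $K'$. Then (17) holds for $f'$ too, with larger constants. We have $\|K''f-\mu f\|\le2\ell$ and $K''-K'=-D(I-D)^{-1}K''-K'D$. Hence
$$\|f-f'\|\le C\|(\mu-K')f\|\le C(\|Df\|+\ell).$$
By (17), $\|Df'\|\le C\sqrt{w_v}/\tau$. As $\|D\|\le1/\tau$, it follows that $\|f-f'\|\le\gamma\sqrt{w_v}$. Cauchy–Schwarz and (17) now give
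$$\mu f(v)=\frac1{d_v}\sum_{u\in N}g_uf(u)=\frac1{d_v}\sum_{u\in N}g'_uf'(u)+O(\gamma)=(\bar Kf)(v)+O(\gamma).$$
Finally, $\bar Kf-\mu\bar f$ is constant on each side of the bisection and has $|\cdot|_2$-norm at most $\gamma$. So all its entries are $O(\gamma)$. □

By Lemma 10, the vectors in $\mathcal S$ orthogonal to $\mathbf 1$ form a line. It is spanned by a vector $e$ with $|e|_2=1$ and $|e-\sigma|_2\le C\gamma$. Thus $\sigma_se(s)\ge1/2$ for all but $\eta n/2$ vertices $s$. By Lemma 11 and (3),
$$\frac{e(v)}{ng_v}=\frac2\varepsilon\,\pi_v\big(\sigma_v+O(\gamma)\big)\qquad\text{for every hub }v. \tag{18}$$

Let $r=\lceil10\ln n/\ln(1/(2\gamma))\rceil$. For small $\gamma$, the two leading eigenvalues of $K^r$ are at least $1/\ell$. The others are at most $n^{-10}$ in absolute value.

A *walk* has $r$ steps. At $u$ it survives with probability $g_ud_u/\tau$ and moves to a uniform neighbor $v$. Except in the last step, it then survives with probability $g_v$. A walk costs $O(\ln n)$ queries. By Lemma 10 and (3), a walk from $s$ ends alive at $v$ with probability
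$$\nu_s(v)=(K^r)_{sv}/g_v\le\ell^3\pi_v. \tag{19}$$
Dead walks contribute zero to all averages below.

Every estimate below is repeated $\ln^2n$ times, and the median is taken. A repetition is abandoned if it exceeds $\ell$ times our bound on its expected cost. This turns a failure probability $o(1)$ into $n^{-\omega(1)}$, so the estimates hold for all $s$ simultaneously.

**Lemma 12.** *Let $\|y\|\le n^2$ and $Z\ge n^{-2}$, and suppose that $F=K^ry$ satisfies $|F|_\infty\le\ell^6Z$. Given $F(s)$ and $\langle F,\mathbf 1\rangle$ to within $\ell^{-30}Z$, a further $\ell^{O(1)}$ queries yield $\Lambda e(s)$ to within $\ell^{-20}Z$. Here $\Lambda$ does not depend on $s$, and $|\Lambda|\ge|\langle y,e\rangle|/\ell$.*

*Proof.* Let $F_0=K^r\mathbf 1$. Then $F_0(s)=\sum_v\nu_s(v)g_v\in[0,1]$ and $\langle F_0,\mathbf 1\rangle\ge1/(2\ell)$. Both numbers can be estimated to within $\ell^{-30}$ by $\ell^{O(1)}$ walks. This determines the entry at $s$ of
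$$F-\frac{\langle F,\mathbf 1\rangle}{\langle F_0,\mathbf 1\rangle}F_0$$
to within $O(\ell^{-22}Z)$.

Let $P$ be the projection onto $\mathcal S$. Replacing $K^r$ by $K^rP$ changes the entries of $F$ and $F_0$ by at most $n^{-8}$, which is within these tolerances. The displayed vector then has the form $K^rP(y-\lambda\mathbf 1)$ and is orthogonal to $\mathbf 1$. So it equals $\Lambda e$ for some $\Lambda$. Inverting $K^r$ on $\mathcal S$ gives $\langle y,e\rangle=\Lambda\langle K^{-r}e,e\rangle$, and $1\le\langle K^{-r}e,e\rangle\le\ell$. □

Consequently, if $|\Lambda|\ge\ell^{-10}Z$, then the sign of this estimate has overlap at least $1-\eta$.

### 4.7 Proof of Proposition 5: The informed algorithm

**Algorithm 13.**
Input: A vertex $s$ and the weights.
Output: A sign.

1. For $2\le i\le k$, choose a random set $L'_i\subseteq L_i$ of size $\min\{|L_i|,\lceil S\ln^3n/(a_{i-1}a_i)\rceil\}$. Choose a random set $L^*\subseteq L_k$ of size $\lceil\ln^3n\rceil$ and a vertex $z\in L_k$.
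2. Define labels, to be computed on demand by adjacency queries. The label of $z$ is 1. Any other $u\in L_k$ has label 1 if $u$ and $z$ have more than $x_ux_z\sum_{v\in L^*}x_v^2$ common neighbors in $L^*$, and label $-1$ otherwise. For $2\le i<k$, a vertex of $L_i$ has the majority label of its neighbors in $L'_{i+1}$.
3. For $v\in L_1$, let $\Phi(v)$ be the sum of the labels of its neighbors in $L_2'$. Elsewhere let $\Phi=0$.
4. Estimate $F(s)=\sum_v\nu_s(v)\Phi(v)$ and $\langle F,\mathbf 1\rangle$ by walks from $s$ and from uniform vertices. Output the sign of the estimate from Lemma 12.

Each layer is a union of pairs of twins. Hence w.h.p. $\sum_{v\in L^*}\sigma_vx_v^2=o(|L^*|)$, and $\sum_{v\in L_i'}\sigma_vw_v=o(w(L'_i))$ for $i\ge3$.

The expected number of common neighbors in Step 2 is therefore $1+\theta^2\sigma_u\sigma_z+o(1)$ times the threshold, which is $\Theta(\ln^3n)$. For $2\le i<k$, a vertex of $L_i$ expects $\Theta(\ln^3n)$ neighbors in $L'_{i+1}$, and a fraction $(1+\theta)/2+o(1)$ of this expectation comes from its own side. By the Chernoff bound, w.h.p. the label of every $u$ equals $\sigma_z\sigma_u$ and costs $\tilde O(S/(a_1a_2))$ queries. Likewise $|\Phi|_\infty=O(\ln^3n)$.

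Let $Z=\sum_{v\in L_1,u\in L_2'}\pi_vA_{uv}$. The coefficients $\pi_v$ differ by at most a factor of 2, and the expected number of edges in the sum is $\Omega(\ln^3n)$. Since $L_1$ is a union of pairs of twins, w.h.p.
$$Z=\Theta\big(h_1\min\{a_1h_2,\ln^3n\}\big),\qquad\sum_{v\in L_1,u\in L'_2}\pi_vA_{uv}\sigma_u\sigma_v=(\theta+o(1))Z.$$
We have $F=K^ry$ with $y(v)=\Phi(v)/g_v$. For $\zeta\le c_0/3$ all vertices of $L_1$ are hubs, so (18) gives $|\langle y,e\rangle|\ge cZ$.

By (19), $|F|_\infty\le\ell^3Z$, and the value of $\Phi$ at the end of a walk has second moment $\tilde O(\ell^3Z)$. Thus $\ell^{70}/Z$ walks give the accuracy required by Lemma 12. The algorithm knows $Z$ up to a constant factor from the weights.

On average, one walk requires at most $\ell^3h_1|L'_2|=O(\ell^3ZS/(a_1a_2))$ adjacency queries in Step 3, and at most $\ell^3Z$ labels. The total cost is $\ell^{O(1)}(1/Z+S/(a_1a_2))$, as claimed. □

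### 4.8 Proof of Proposition 6: The blind algorithm

A blind algorithm must select vertices by their actual degrees. To make this stable, we use the window function $\chi(y)=\min\{y,1,2/y\}^{\ln^2n}$ for $1/2\le y\le4$, with $\chi=0$ elsewhere. For $a\ge\ell^4$, (3) implies
$$\chi(d_u/a)=(1+o(1))\chi(w_u/a)+O(n^{-10}), \tag{20}$$
and $\chi(d_u/a)=0$ unless $a/3\le w_u\le5a$. Put $\tilde h(a)=\sum_u\pi_u\chi(w_u/a)$. The *cost* of $(a,b)$ is the inner maximum in (4), with $\tilde h$ in place of $h$.

**Algorithm 14.**
Input: A vertex $s$.
Output: A sign.

1. For $q=1,2,4,\dots$, run $\ell q$ walks of length one from uniform vertices. For powers of two $a\ge\ell^4$, let $\hat h(a)$ be the average of $\chi(d_v/a)$ over the endpoints $v$. Stop in *collision mode* if two of the first $q/\ell$ endpoints coincide. Otherwise, stop in *edge mode* if some $\ell^4\le a,b\le S/(q\ln^2n)$ have cost at most $q$ when $\hat h$ is used for $\tilde h$.
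2. For vertices $s',t$, define an estimate as follows. Run $N=\ell^{100}q$ walks from each. In collision mode, put $p=1$ and count the pairs of walks, one from each group, with the same endpoint. In edge mode, keep an endpoint $v$ with probability $\chi(d_v/a)$ in the first group and $\chi(d_v/b)$ in the second. Query each kept pair with probability $p=\min\{1,1/(q\hat h(a)\hat h(b))\}$, and count the edges found. In either mode divide the count by $pN^2$. Call the mean of this estimate $F_t(s')$.
3. Choose a set $X$ of $\lceil\ln n\rceil$ uniform vertices. For all $s',t\in X$, apply Lemma 12 to $F_t$ at $s'$. Fix the $t$ that gives the largest absolute value.
4. Apply Lemma 12 to $F_t$ at $s$, and output the sign.

The average $\langle F_t,\mathbf 1\rangle$ is estimated in the same way, with the first group starting at independent uniform vertices. Steps 1 and 3 do not depend on $s$.

*Step 1.* A walk of length one ends at $v$ with probability $\nu(v)=\sum_{u\sim v}g_u/(n\tau)=O(\pi_v\ln n)$, and $\nu(V)\ge1/2$. By Lemma 11, $\nu(v)=(1+O(\gamma))\pi_v$ on hubs. The other vertices contribute at most $\ell^3/n$ to $\|\pi\|^2$. Hence $\|\nu\|^2\ge c\ell^{-3}\|\pi\|^2$.

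By the first and second moment methods, w.h.p. no collision occurs while $q<1/\|\pi\|$, and one occurs at the first $q\ge\ell^3/\|\pi\|$ if that stage is reached. By the Chernoff bound, w.h.p. $\hat h(a)$ and $\tilde h(a)$ agree within a factor of 2 whenever either is at least $1/q$. So a pair accepted in edge mode has cost at most $2q$.

We claim that Step 1 stops with $q\le2\ell^5Q$. This is clear if $1/\|\pi\|\le\ell^2Q$. Otherwise $Q$ is attained by a pair $(a,b)$. Then (2) gives $Q^2\ge1/(b\|\pi\|^2)$, so $b>\ell^4$, and likewise $a>\ell^4$. By the pigeonhole principle, some $a'\ge a$ and $b'\ge b$ have cost $O(Q\ln n)$. Moreover $a',b'\le S\|\pi\|<S/(\ell^2Q)$. So $(a',b')$ qualifies when $\ell Q\le q<2\ell Q$, which proves the claim.

*Step 2.* Let $T=I$ in collision mode and $T_{uv}=\chi(d_u/a)\chi(d_v/b)A_{uv}$ in edge mode. Put $Z=\sum_{u,v}\pi_u\pi_vT_{uv}$. Then $F_t(s)=\sum_{u,v}\nu_s(u)\nu_t(v)T_{uv}\le\ell^6Z$. We claim that w.h.p. the following hold.

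- (i) $pZ=\Omega(q^{-2})$.
- (ii) Given a kept endpoint, a walk of the other group is kept and equal (in edge mode, adjacent) to it with probability $O(\ell^3qZ)$.
- (iii) $\Gamma:=\sum_{u,v}T_{uv}\,e(u)e(v)/(n^2g_ug_v)\ge c\ell^{-3}Z$.

In collision mode, $Z=\|\pi\|^2\ge q^{-2}$ and $\pi_v\le\|\pi\|\le qZ$. This gives (i) and (ii). Further, $\Gamma\ge1/n$, and $\Gamma\ge c\sum_{v\text{ hub}}\pi_v^2$ by (18). This gives (iii).

In edge mode, (20) lets us replace degrees by weights in $T$. Let
$$Z^*=\sum_{u,v}\pi_u\pi_v\,\chi(w_u/a)\chi(w_v/b)\,x_ux_v=\Theta\big(\tilde h(a)\tilde h(b)ab/S\big)=\Omega(q^{-2}).$$
The terms with $u=v$ make up a fraction $O(b/(S\tilde h(b)))=o(1)$ of $Z^*$. A single edge contributes $O(ab/S^2)=O(Z^*/\ln^4n)$ to $Z$. Twins have opposite signs, so Bernstein's inequality gives, simultaneously for all eligible $q,a,b$,
$$Z=(1+o(1))Z^*,\qquad\sum_{u,v}\pi_u\pi_vT_{uv}\sigma_u\sigma_v=(\theta+o(1))Z^*.$$
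Together with $ab/S\ge1/q$ this gives (i), and together with (18) it gives (iii). By the Chernoff bound, every $u$ with $w_u\le5a$ satisfies
$$\sum_v\pi_v\chi(d_v/b)A_{uv}=O\big(\tilde h(b)ab/S+(b/S)\ln n\big)=O(qZ).$$
The same holds with $a$ and $b$ exchanged, so (ii) follows from (19).

By (i) and (ii), the estimate of Step 2 has variance
$$O\big(\ell^6Z/(pN^2)+\ell^9qZ^2/N\big)=O(\ell^{-91}Z^2).$$
This is accurate enough for Lemma 12. By (19) and the choice of $p$, its expected cost is $\ell^{O(1)}q$.

*Steps 3 and 4.* We have $F_t=K^ry_t$ with $y_t(u)=g_u^{-1}\sum_vT_{uv}\nu_t(v)$. Let $\Lambda_t$ be the coefficient from Lemma 12, and let $Y(t)=\langle y_t,e\rangle$. Then
$$Y=K^ry^*,\qquad y^*(v)=g_v^{-1}\sum_uT_{uv}\frac{e(u)}{ng_u},\qquad\langle y^*,e\rangle=\Gamma.$$
So, up to an entrywise error $n^{-8}$, the vector $Y$ lies in $\mathcal S$ and has $|Y|_2\ge\Gamma/\ell$. By Lemma 10, $|Y(t)|\ge\Gamma/(2\ell)$ for at least $n/4$ vertices $t$.

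By (iii), w.h.p. $X$ therefore contains a vertex $t$ with $|\Lambda_t|\ge\ell^{-6}Z$. It also contains a vertex $s'$ with $|e(s')|\ge1/2$. Since $|e|_\infty\le\ell$, the vertex $t$ selected in Step 3 has $|\Lambda_t|\ge\ell^{-8}Z$. Hence Step 4 attains overlap $1-\eta$, and the total number of queries is $\ell^{O(1)}Q$. □
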